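# The Exact Price of Gaussian Smoothing in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier by adding noise to its input, and the noise is almost always Gaussian. Existing justifications of this choice concern special threat models or special measures of noise. Two general questions remain: (i) how much can any other mechanism gain over the best Gaussian one, and (ii) what is responsible for the gain? We answer both up to absolute constants. Let noise be measured in an arbitrary norm on $\mathbb R^d$, and let $k\le d$ be the largest dimension of a subspace on which this norm is within a factor 2 of an $\ell_\infty$-norm. For every threat model and every robust mechanism, input-dependent ones included, we find a Gaussian mechanism with the same robustness guarantee and at most $O(\sqrt{\log 2k})$ times as much noise. One Gaussian works for all norms at once. Conversely, for every norm there is a threat model in which this factor is necessary. Thus Gaussian smoothing is optimal for all threat models, with a dimension-free constant, exactly when the noise norm contains no large copy of $\ell_\infty$. The same method gives the optimality of factorization mechanisms in differential privacy for arbitrary error norms, and a dimension-free comparison between log-concave and Gaussian vectors.

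## 1 Introduction

Randomized smoothing [1, 2, 3] makes a classifier provably robust by evaluating it on noisy copies of the input. More noise gives a stronger certificate and a less accurate classifier. A mechanism should therefore be judged by how little noise it needs for a given certificate.

Zheng, Wang, Li and Xu [4] turned this principle into a method of assessment. They measure noise by its expected $\ell_\infty$-norm and compare mechanisms with a universal lower bound. For $\ell_p$ attacks with $p\ge2$, they show that the Gaussian mechanism is within $O(\sqrt{\log d})$ of that bound.

This leaves open whether the Gaussian mechanism is good for a general reason. Attacks need not lie in an $\ell_p$ ball. The noise that a classifier tolerates may be better described by an $\ell_1$-norm, a matrix norm, or a norm with no symmetry. In such settings one might expect a specially shaped distribution, or noise that adapts to the input, to do much better.

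We show that the possible gain is governed by one parameter of the noise norm: the dimension $k$ of the largest copy of $\ell_\infty$ that it contains. Our contributions are as follows.

- **A universal bound.** Every robust mechanism is matched by a Gaussian mechanism up to a factor $O(\sqrt{\log 2k})$ in noise (Theorem 1). The threat model and the norm are arbitrary, and the competitor needs only a total variation guarantee. The factor never exceeds $O(\sqrt{\log 2d})$, and it is a constant for $\ell_1$, $\ell_2$ and the trace norm.
- **A matching converse for every norm.** For each noise norm, some threat model admits a mechanism that beats all Gaussian mechanisms by a factor $\Omega(\sqrt{\log 2k})$ (Theorem 3).
- **A Cramér–Rao inequality for norms.** The main tool says that $O(\log 2k)$ independent copies of a vector with bounded Fisher information already have a normalized sum as large, up to a constant, as a Gaussian vector (Theorem 2).
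- **Applications.** We deduce results on private query release and on log-concave vectors (Section 7).

*The proofs omitted from the main text are given in full in the Appendix.*

## 2 Related Work

There are three relevant lines of work. The first proves lower bounds for smoothing. Besides [4], the papers [5, 6, 7] establish a curse of dimensionality for $\ell_p$ attacks, and Yang et al. [5] study noise shaped to the threat norm. They do not compare Gaussian and arbitrary mechanisms in a general noise norm.

The second concerns optimal noise in differential privacy [8, 9]. The closest result is that of Nikolov and Tang [10]. For $\ell_q$ error with $q\ge2$ and any bounded domain, they show that correlated Gaussian noise is optimal up to $O(\sqrt{\min\{q,\log 2d\}})$. Their bound concerns unbiased mechanisms and holds at every dataset, whereas ours concerns all mechanisms at the worst input. Their proof uses coordinate variances, which do not control a general norm. That Gaussian noise can be beaten for $\ell_\infty$ sensitivity and $\ell_\infty$ error is known from [11, 12, 13]. Our converse uses a Rényi version of this phenomenon.

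The third line compares random vectors with Gaussian ones. Maurey and Pisier [14] proved that Rademacher and Gaussian sums are comparable exactly in spaces without large copies of $\ell_\infty$. Their theorem is the model for ours, and Lemma 7 adapts its idea of disjoint copies to matrix-valued martingales. Eldan and Lehec [15] and Bizeul and Klartag [16] use stochastic localization to compare log-concave and Gaussian vectors, with losses logarithmic in $d$; see also [17]. We borrow the idea of reading such a comparison from the localization martingale. Pathak and Zhivotovskiy [18] obtain a constant-factor comparison when the Kullback–Leibler divergence of every shift is bounded by its squared Euclidean length. Their hypothesis is specific to Euclidean threats and is much stronger than a total variation bound.

## 3 Preliminaries

Throughout, $Y=(\mathbb R^d,\|\cdot\|)$ is a normed space, $|\cdot|$ is the Euclidean norm, and $G$ is a standard Gaussian vector independent of everything else. The letters $c,C$ denote positive absolute constants, which we do not optimize. The order $\preceq$ is the positive semidefinite order.

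A *mechanism* $\mathcal M$ is a Markov kernel from $\mathbb R^d$ to $\mathbb R^d$. It is *additive* if $\mathcal M(x)=x+Z$ with the law of $Z$ independent of $x$. It is *Gaussian* if in addition $Z=\Sigma^{1/2}G$ for some $\Sigma\succ0$.

**Divergences.** We write TV for total variation distance and $D_\alpha$ for Rényi divergence. Following [4], put $D_{MR}=\sup_{\alpha>1}D_\alpha/\alpha$. This is also the divergence behind zero-concentrated differential privacy (zCDP) [19]. For Gaussian vectors,
$$D_{MR}\big(\Sigma^{1/2}G+v\,\big\|\,\Sigma^{1/2}G\big)=\tfrac12v^\top\Sigma^{-1}v. \tag{1}$$

**Fisher information.** Call $W$ *regular* if it is the sum of a square-integrable vector and an independent nondegenerate Gaussian vector. Its density $f$ is then smooth and positive, with $f$ and $\nabla f$ bounded. Its Fisher information matrix is
$$J(W)=\mathbb E\,\nabla\log f(W)\nabla\log f(W)^\top .$$

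**Copies of $\ell_\infty$.** We use the following theorem of Alon and Milman.

**Lemma 1 ([20]).** *Let $x_1,\dots,x_n$ be unit vectors in a normed space, and let $M=\mathbb E\|\sum\pm x_i\|$ with independent fair signs. There is a set $A$ of at least $\lfloor\sqrt n/(2^7M)\rfloor$ indices such that $\|\sum_{i\in A}\pm x_i\|\le16M$ for every choice of signs.*

## 4 Framework Overview

### 4.1 Main Definitions

A *threat set* is a bounded symmetric set $S$ that spans $\mathbb R^d$. The usual example is the ball of radius $r$ in some norm, but convexity is not required.

**Definition 1 (Robustness).** A mechanism is $(S,D_{MR},\epsilon)$-*robust* if
$$D_{MR}(\mathcal M(x+v)\|\mathcal M(x))\le\epsilon\qquad\text{for all }x\in\mathbb R^d,\ v\in S.$$
We define $(S,\mathrm{TV},\tau)$-*robust* in the same way.

**Definition 2 (Magnitude).** The magnitude of $\mathcal M$ in $Y$ is
$$\operatorname{mag}_Y(\mathcal M)=\sup_x\mathbb E\|\mathcal M(x)-x\|.$$

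For additive mechanisms and $Y=\ell_\infty^d$, this is the metric of [4].

### 4.2 Connections between TV robustness and other certificates

TV robustness is a consequence of the usual certificates.

- By Pinsker's inequality, $(S,D_{MR},\epsilon)$-robustness implies it with $\tau=\sqrt{\epsilon/2}$.
- The $(\epsilon,\delta)$-PixelDP condition of [1] implies it with $\tau=1-e^{-\epsilon}(1-\delta)$.
- Suppose that, for every binary base classifier, a top-class probability of at least $p\in(1/2,1)$ at $x$ guarantees the same majority vote on $x+S$. Then it holds with $\tau=p$. Otherwise the indicator of an event that witnesses a larger distance would violate the guarantee.

A lower bound under TV robustness therefore applies to all these frameworks.

### 4.3 Assessment of Randomized Mechanisms

Define
$$\kappa(S,Y)=\inf\big\{\mathbb E\|\Sigma^{1/2}G\| : \Sigma\succ0,\ v^\top\Sigma^{-1}v\le1\text{ for all }v\in S\big\}.$$
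By (1), the best magnitude of an $(S,D_{MR},\epsilon)$-robust Gaussian mechanism is $\kappa(S,Y)/\sqrt{2\epsilon}$. Under $(S,\mathrm{TV},\tau)$-robustness with $\tau\le1/2$, it is of order $\kappa(S,Y)/\tau$.

**Definition 3 (Gap).** Fix a notion of robustness and its parameter. Then $\operatorname{gap}(S,Y)$ is the infimum of $\operatorname{mag}_Y$ over robust Gaussian mechanisms, divided by its infimum over all robust mechanisms.

**Definition 4 (Cube Dimension).** Let $k(Y)$ be the largest $k$ for which there are $y_1,\dots,y_k\in Y$ with
$$\|a\|_\infty\le\Big\|\sum_i a_iy_i\Big\|\le2\|a\|_\infty\qquad(a\in\mathbb R^k). \tag{2}$$
Put $L(Y)=\sqrt{\log(2k(Y))}$.

We have $1\le k(Y)\le d$, and $k(Y)$ is unchanged by an invertible linear change of coordinates.

## 5 Assessing the Gaussian Mechanism in an Arbitrary Norm

We first state the general bound and the resulting criterion, and then describe the two ingredients of the proof.

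**Theorem 1 (Gaussian Mechanism against All Mechanisms).** *Let $\mathcal M$ be $(S,\mathrm{TV},\tau)$-robust, where $0<\tau<1$. There is an $(S,D_{MR},\tau^2/2)$-robust Gaussian mechanism $\mathcal G$ such that, for every norm on $\mathbb R^d$,*
$$\operatorname{mag}_Y(\mathcal G)\le\frac{C\,L(Y)}{1-\tau}\operatorname{mag}_Y(\mathcal M).$$

The mechanism $\mathcal G$ is itself $(S,\mathrm{TV},\tau)$-robust, and it does not depend on the norm. Taking $\tau=\sqrt{\epsilon/2}$ gives the following criterion.

**Corollary 1 (Criterion for Assessment).** *For $0<\epsilon\le1$, every $(S,D_{MR},\epsilon)$-robust mechanism satisfies*
$$\operatorname{mag}_Y(\mathcal M)\ge\frac{c\,\kappa(S,Y)}{L(Y)\sqrt\epsilon}.$$

**Remark 1.** Theorem 1 also bounds quantiles of the noise. Suppose that $\|\mathcal M(x)-x\|\le R$ with probability at least $1-\beta$ for each $x$. Output $x$ whenever this event fails. The new mechanism has magnitude at most $R$ and is $(S,\mathrm{TV},\tau+2\beta)$-robust.

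The first ingredient converts information into size.

**Theorem 2 (Cramér–Rao Inequality for Norms).** *There is an integer $m\le C\log(2k(Y))$, depending only on $k(Y)$, with the following property. If $W$ is regular, $J(W)\preceq I$, and $W_1,\dots,W_m$ are independent copies of $W$, then*
$$\mathbb E\|G\|\le32\,\mathbb E\Big\|\frac1{\sqrt m}\sum_{j=1}^m(W_j-\mathbb EW)\Big\|.$$

To prove it, we reveal each $W_j$ gradually through a Gaussian channel. The posterior mean is a martingale that moves at least at a fixed rate outside a random subspace. For the sum of $m$ copies, the projection onto the exceptional subspace has expectation at most $e^{-m/4}I$. In $\ell_\infty^d$, a Gaussian vector on a small random subspace can be almost as large as $G$. We show that copies of $\ell_\infty$ are the only way for this to happen.

The second ingredient produces the covariance of $\mathcal G$. Fix $\eta=2^{-12}$.

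**Lemma 2 (From Total Variation to an Ellipsoid).** *There is an absolute $\tau_0>0$ with the following property. Let $Z$ be bounded, and suppose that $\mathrm{TV}(Z,Z+v)\le\tau$ for all $v\in S$, where $0<\tau\le\tau_0$. Then some $\Sigma\succ0$ satisfies*
$$v^\top\Sigma^{-1}v\le C\tau^2\quad(v\in S),\qquad J(Z+\Sigma^{1/2}G)\preceq\eta\,\Sigma^{-1}.$$

The lemma controls $Z$ only after Gaussian noise has been added. This is why Theorem 2 is stated for normalized sums: they leave the Gaussian part unchanged, so that it can be absorbed.

**Corollary 2.** *If $Z$ is square-integrable and $J(Z+\Sigma^{1/2}G)\preceq\eta\Sigma^{-1}$, then $\mathbb E\|\Sigma^{1/2}G\|\le C\,L(Y)\,\mathbb E\|Z\|$.*

*Proof.* Write $g=\mathbb E\|\Sigma^{1/2}G\|$. Apply Theorem 2 to $Z+\Sigma^{1/2}G$ in coordinates where $\Sigma/\eta=I$. The triangle inequality gives $64g\le32(2\sqrt m\,\mathbb E\|Z\|+g)$. Hence $g\le2\sqrt m\,\mathbb E\|Z\|$. ∎

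## 6 Assessing Non-Gaussian Mechanisms

We now show that the factor $L(Y)$ cannot be improved for any norm. The building block is a noise distribution for the cube. It is a $D_{MR}$ version of the mechanisms in [12, 13], and we include a short construction.

**Lemma 3.** *For every $k$ there is a random vector $Z$ in $\mathbb R^k$ with $\mathbb E\|Z\|_\infty\le C$ and $D_{MR}(Z+v\|Z)\le6k\|v\|_\infty^2$ for all $v$.*

**Theorem 3 (Mechanisms that Beat the Gaussian Mechanism).**

1. *For every $Y$ there is a symmetric convex threat set $S$ such that, for each $\epsilon>0$, some additive $(S,D_{MR},\epsilon)$-robust mechanism has magnitude at most $C\kappa(S,Y)/(L(Y)\sqrt\epsilon)$.*
2. *For every threat set $S$ there is a $Y$ such that, for each $0<\tau\le1/2$, some additive $(S,\mathrm{TV},\tau)$-robust mechanism has magnitude at most $C\kappa(S,Y)/(\tau\sqrt{\log2d})$.*

Theorems 1 and 3, together with Pinsker's inequality, determine the gap.

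**Corollary 3 (Exact Price of the Gaussian Mechanism).** *Under $D_{MR}$ robustness with $0<\epsilon\le1$, and under TV robustness with $0<\tau\le1/2$, every normed space $Y$ satisfies*
$$c\sqrt{\log(2k(Y))}\le\sup_S\operatorname{gap}(S,Y)\le C\sqrt{\log(2k(Y))}.$$
*Under TV robustness, $\sup_Y\operatorname{gap}(S,Y)$ is of order $\sqrt{\log2d}$ for every threat set $S$.*

## 7 Applications

**Particular norms.** If $Y$ has cotype $q$ with constant $C_q$, then (2) gives $k(Y)^{1/q}\le2C_q$. The spaces $\ell_q$ and the Schatten classes have cotype $\max\{2,q\}$ with an absolute constant [21]. Conversely, any $\min\{d,\lfloor2^q\rfloor\}$ coordinate vectors of $\ell_q^d$ satisfy (2). Corollary 3 therefore gives the following values.

| Noise norm | Largest gap over all threat sets |
|---|---|
| $\ell_1$, $\ell_2$, trace norm | $\Theta(1)$ |
| $\ell_q^d$, $1\le q\le\infty$ | $\Theta(\sqrt{\min\{q,\log2d\}})$ |
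| Any norm of cotype $q$ | $O(\sqrt{q\log(2C_q)})$ |
| Any norm on $\mathbb R^d$ | $O(\sqrt{\log2d})$ |

**Private query release.** Let $Q$ be a $d\times n$ query matrix of rank $d$. A dataset is a histogram $h\in\mathbb N^n$ of any size, and neighboring datasets differ by a coordinate vector. A factorization mechanism answers with $Qh+\Sigma^{1/2}G$. Let $S_Q$ consist of the columns of $Q$ and their negatives.

**Corollary 4 (Factorization Mechanisms in Every Norm).** *For $0<\epsilon\le1$, every $\epsilon$-zCDP algorithm $\mathcal A$ satisfies*
$$\sup_h\mathbb E\|\mathcal A(h)-Qh\|\ge\frac{c\,\kappa(S_Q,Y)}{L(Y)\sqrt\epsilon}.$$

Factorization mechanisms achieve $\kappa(S_Q,Y)/\sqrt{2\epsilon}$. In particular, for datasets of unrestricted size they are optimal up to an absolute constant for every workload under $\ell_1$ or trace-norm error.

**Log-concave noise.** Many proposed alternatives to Gaussian noise are log-concave, including Laplace noise, uniform noise and the Exponential mechanism of [4]. Such noise can be compared with the Gaussian of the same covariance.

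**Corollary 5.** *Let $X$ have mean zero and covariance $I$. Suppose that $\operatorname{Var}\phi(X)\le C_P\,\mathbb E|\nabla\phi(X)|^2$ for all smooth Lipschitz $\phi$. Then*
$$\mathbb E\|G\|\le C\sqrt{C_P}\,L(Y)\,\mathbb E\|X\|.$$

The recently proved Kannan–Lovász–Simonovits conjecture [22] states that every log-concave $X$ with covariance $I$ satisfies this Poincaré inequality with an absolute constant. For such centered $X$ we obtain $\mathbb E\|G\|\le C\,L(Y)\,\mathbb E\|X\|$, which is dimension-free in every space of finite cotype. No other result of this paper uses [22].

## 8 Conclusion

For every norm used to measure noise, we determined up to absolute constants the largest advantage that any smoothing mechanism can have over the Gaussian mechanism. It is $\sqrt{\log2k}$, where $k$ is the cube dimension of the norm. Thus (i) no threat model allows a gain beyond $O(\sqrt{\log2d})$, and (ii) a gain that grows with the dimension requires large copies of $\ell_\infty$ in the noise norm. As in [4], inputs range over all of $\mathbb R^d$ and $\epsilon$ is bounded. The results do not rule out constant-factor improvements, which may matter in practice.

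## Appendix A. Omitted Proofs in Section 5

Write $\ell=\mathbb E\|G\|$. We prove four lemmas, then Theorem 2, Lemma 2 and Theorem 1.

### A.1 Four lemmas

Let $\lambda(n)$ be the largest number such that all $y_1,\dots,y_n\in Y$ satisfy
$$\mathbb E\Big\|\sum_{i=1}^n\pm y_i\Big\|\ge\frac{\lambda(n)}n\sum_{i=1}^n\|y_i\|.$$
Split $nn'$ vectors into $n$ blocks and give each block an additional random sign. This shows that $\lambda(nn')\ge\lambda(n)\lambda(n')$. Taking all $y_i$ equal shows that $\lambda(n)\le\sqrt n$.

**Lemma 4.** *If $k=k(Y)$ and $n_0=3\cdot2^{18}(k+1)^{32}$, then $\lambda(n_0)\ge2$.*

*Proof.* Otherwise there are $n_0$ vectors with average norm 1 and $\mathbb E\|\sum\pm y_i\|<2$. Each has norm below 2, so at least $n_0/3$ have norm at least $1/2$. Normalize these. By the contraction principle, their random signed sum has expected norm at most 4. Lemma 1 gives $(k+1)^{16}$ unit vectors all of whose signed sums have norm at most 64.

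We now use the blocking argument of James [23]. Suppose that $s^2$ vectors of norm at least 1 have all signed sums bounded by $D^2$. Split them into $s$ blocks of size $s$. Either one block has all its signed sums bounded by $D$, or each block has a signed sum of norm above $D$. In the second case, divide these sums by $D$. In both cases we get $s$ vectors of norm at least 1 with all signed sums bounded by $D$.

Four such steps give vectors $x_1,\dots,x_{k+1}$ with bound $64^{1/16}<4/3$. By convexity, $\|\sum a_ix_i\|\le\frac43\|a\|_\infty$. If $|a_j|=\|a\|_\infty$, then
$$\Big\|\sum_i a_ix_i\Big\|\ge2|a_j|-\Big\|a_jx_j-\sum_{i\ne j}a_ix_i\Big\|\ge\tfrac23\|a\|_\infty.$$
So the $k+1$ vectors $\frac32x_i$ satisfy (2), a contradiction. ∎

The next lemma bounds an expected matrix exponential in the semidefinite order. Unlike the usual trace form of the matrix Chernoff bound, it has no dimensional factor.

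**Lemma 5.** *Let $P_1,\dots,P_n$ be independent random matrices with $0\preceq P_i\preceq I$ and $\mathbb EP_i\preceq\delta I$, where $\delta\le1$. For $\theta\ge0$,*
$$\mathbb E\exp\Big(\theta\sum_iP_i\Big)\preceq\exp\big(n\delta(e^\theta-1)\big)\,I.$$

*Proof.* Realize the matrices on a product space $\Omega$ and let them act on $L^2(\Omega;\mathbb R^d)$ by multiplication. Let $E_i$ be the orthogonal projection that averages over the $i$-th factor. It commutes with every $E_j$, and with $P_j$ for $j\ne i$. In operator norm,
$$\|E_iP_iE_i\|\le\delta,\qquad \|E_iP_i\|^2=\|P_iE_i\|^2=\|E_iP_i^2E_i\|\le\delta.$$

Let $u$ be a constant unit vector and consider $\langle u,P_{i_1}\cdots P_{i_p}u\rangle_{L^2}$. Since $E_iu=u$, the value is unchanged if we insert $E_i$ immediately before the first occurrence of $P_i$ and immediately after its last occurrence. Do this for every index that occurs. An index occurring once gives a factor $E_iP_iE_i$. Any other index gives the two factors $E_iP_i$ and $P_iE_i$. The remaining factors are contractions.

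The value is therefore at most $\delta^s$, where $s$ is the number of distinct indices. This is the corresponding moment of independent Bernoulli$(\delta)$ variables. Summing the exponential series gives
$$u^\top\mathbb E\big[e^{\theta\sum P_i}\big]u\le(1+\delta(e^\theta-1))^n. \qquad ∎$$

Consider an integral $\xi=\int_0^1\sigma_t\,d\beta_t$ with values in $\mathbb R^d$. Here $\beta$ is a Brownian motion of any dimension, and $\sigma$ is progressively measurable and square-integrable. We call $\sigma_t\sigma_t^\top$ the *rate* of $\xi$. The following comparison is standard.

**Lemma 6.** *If the rate is always $\preceq I$, then $\mathbb E\|\xi\|\le\ell$. If it is always $\succeq I$, then $\mathbb E\|\xi\|\ge\ell$.*

*Proof.* For $s>0$ put $u(t,x)=\mathbb E\|x+\sqrt{1+s-t}\,G\|$. This function is convex in $x$, with bounded first and second derivatives for $t\in[0,1]$. Let $\xi_t$ be the integral up to time $t$. Itô's formula gives
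$$\mathbb Eu(1,\xi)-u(0,0)=\tfrac12\,\mathbb E\int_0^1\operatorname{tr}\big[(\sigma_t\sigma_t^\top-I)\nabla^2u(t,\xi_t)\big]dt.$$
The right side has the required sign. Let $s\to0$. ∎

Let $N(\delta)$ be the supremum of $\mathbb E\|\xi\|$ over all such integrals, on all filtered probability spaces, that satisfy
$$\sigma_t\sigma_t^\top\preceq I,\qquad\mathbb E\,\sigma_t\sigma_t^\top\preceq\delta I\qquad(0<t\le1).$$
The function $N$ is nondecreasing. Since $\mathbb E|\xi|^2\le\delta d$, we have $N(\delta)\to0$ as $\delta\to0$ for fixed $Y$. The next lemma makes this decay independent of $d$.

**Lemma 7.** *If $\lambda(n)\ge2$, then $N(n^{-2})\le4\ell/\lambda(n)$.*

*Proof.* Note that $n\ge4$. Take $n$ independent copies $(\sigma^i,\beta^i)$ of a pair admissible for $N(n^{-2})$, and use the product filtration. Put
$$Q_t=\sum_i\sigma^i_t(\sigma^i_t)^\top,\qquad R_t=\min\{1,2Q_t^{-1/2}\}.$$
The second matrix is defined by spectral calculus, with value 1 on the kernel of $Q_t$. Split the $i$-th integral into
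$$\xi_i=\int_0^1R_t\sigma^i_t\,d\beta^i_t,\qquad\zeta_i=\int_0^1(I-R_t)\sigma^i_t\,d\beta^i_t.$$

For each fixed choice of signs, $\sum\pm\xi_i$ has rate $R_tQ_tR_t\preceq4I$. By Lemma 6 its expected norm is at most $2\ell$. The $\xi_i$ are exchangeable, so averaging over the signs gives $\lambda(n)\,\mathbb E\|\xi_1\|\le2\ell$.

The rate of $\zeta_1$ is at most $I$. By exchangeability, its expectation is
$$\tfrac1n\,\mathbb E\,(I-R_t)Q_t(I-R_t)=\tfrac1n\,\mathbb E\,(Q_t^{1/2}-2)_+^2 .$$
For $x\ge0$ we have $(\sqrt x-2)_+^2\le(x-4)_+\le n^{x-4}$. Lemma 5 with $\theta=\log n$ and $\delta=n^{-2}$ gives $\mathbb E\,n^{Q_t}\preceq eI$. The expected rate of $\zeta_1$ is therefore at most $en^{-5}I\preceq n^{-4}I$. We conclude that
$$N(n^{-2})\le\frac{2\ell}{\lambda(n)}+N(n^{-4}).$$

Apply this to $n,n^2,n^4,\dots$. The value of $\lambda$ at least doubles at each step, and the remainder tends to zero. Summing the geometric series proves the lemma. ∎

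### A.2 Proof of Theorem 2

Let $f$ be the density of $W$. Observe $O_t=tW+\beta_t$ for $0\le t\le1$, where $\beta$ is an independent Brownian motion. Given the observations $\mathcal F_t$ up to time $t$, the density of $W$ is proportional to
$$f(w)\exp\big(\langle O_t,w\rangle-t|w|^2/2\big).$$
Let $a_t$ and $A_t$ be its mean and covariance. The process $a_t$ is a square-integrable martingale. The standard filtering equation for this channel is
$$a_t=\mathbb EW+\int_0^tA_s\,d\tilde\beta_s,$$
where $\tilde\beta_t=O_t-\int_0^ta_s\,ds$ is an $(\mathcal F_t)$-Brownian motion.

**Step 1: one copy.** At $w=W$, the gradient of the logarithm of the posterior density equals $\psi_t=\nabla\log f(W)+\beta_t$. For $t>0$, integration by parts gives $\mathbb E[(W-a_t)\psi_t^\top\mid\mathcal F_t]=-I$. By Cauchy–Schwarz, $A_t^{-1}\preceq\mathbb E[\psi_t\psi_t^\top\mid\mathcal F_t]$. Therefore
$$\mathbb EA_t^{-1}\preceq J(W)+tI\preceq2I.$$
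Let $P_t$ be the spectral projection of $A_t$ for eigenvalues below $1/8$. Then $P_t\preceq\frac18A_t^{-1}$, so
$$\mathbb EP_t\preceq\tfrac14I,\qquad A_t^2\succeq\tfrac1{64}(I-P_t). \tag{3}$$

**Step 2: several copies.** Take $m=\lceil24\log n_0\rceil$, with $n_0$ from Lemma 4. Run $m$ independent copies of the construction, and put
$$\xi=\frac1{\sqrt m}\sum_j(a^j_1-\mathbb EW),\qquad\bar P_t=\frac1m\sum_jP^j_t.$$
Let $B_t$ be the spectral projection of $\bar P_t$ for eigenvalues above $3/4$. By (3), the rate of $\xi$ satisfies
$$\frac1m\sum_j(A^j_t)^2\succeq\tfrac1{64}(I-\bar P_t)\succeq\tfrac1{256}(I-B_t).$$
Also $B_t\preceq e^{-3m/4}e^{m\bar P_t}$. Lemma 5 with $\theta=1$ and $\delta=1/4$ gives
$$\mathbb EB_t\preceq e^{m(e-4)/4}I\preceq e^{-m/4}I\preceq n_0^{-6}I.$$

**Step 3: the exceptional directions.** Let $\beta'$ be a further independent Brownian motion, and put $\zeta=\int_0^1B_t\,d\beta'_t$. Since $\lambda(n_0^3)\ge8$, Lemma 7 gives $\mathbb E\|\zeta\|\le\ell/2$. The rate of $16\xi+\zeta$ is at least $I$, so Lemma 6 gives
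$$\ell\le16\,\mathbb E\|\xi\|+\ell/2.$$
Finally, $\xi$ is the conditional expectation of $m^{-1/2}\sum_j(W_j-\mathbb EW)$ given the observations. Jensen's inequality completes the proof. ∎

### A.3 Proof of Lemma 2

Define the absolute constant $\theta>0$ by $(3\theta^2)^{1/3}=\eta/2$. Put $\tau_0=\theta^2/4$ and $a=4\tau/\theta$, so that $a\le\theta$. Choose $\delta>0$ with $\delta|v|^2\le a^2/2$ on $S$, and let
$$\mathcal K=\{A\succeq\delta I : v^\top Av\le a^2\text{ for all }v\in S\}.$$
This set is nonempty and convex. It is compact because $S$ spans $\mathbb R^d$.

For $A\in\mathcal K$, let $W=Z+A^{-1/2}G$. Let $p$ be its density, and put $J_A=J(W)$. We have $\nabla\log p(w)=A(\mathbb E[Z\mid W=w]-w)$. Since $Z$ is bounded, dominated convergence shows that $J_A$ is continuous in $A$. We claim that
$$A\mapsto\eta^{-1}J_A+\delta I$$
maps $\mathcal K$ into itself.

Fix $v\in S$ and put $\rho=\partial_v\log p(W)=-\mathbb E[\langle A^{1/2}v,G\rangle\mid W]$. Jensen's inequality gives $\mathbb E\rho^4\le3a^4$. Differentiating the Gaussian density twice gives
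$$\|\partial_v^2p\|_{L^1}\le a^2\,\mathbb E|G_1^2-1|\le a^2.$$
Adding independent noise does not increase total variation. Hence Taylor's formula yields
$$\mathbb E|\rho|=\|\partial_vp\|_{L^1}\le\|p(\cdot+v)-p\|_{L^1}+\tfrac12\|\partial_v^2p\|_{L^1}\le2\tau+\tfrac12a^2\le\theta a.$$
By Hölder's inequality,
$$v^\top J_Av=\mathbb E\rho^2\le(\mathbb E|\rho|)^{2/3}(\mathbb E\rho^4)^{1/3}\le\tfrac12\eta a^2.$$
This proves the claim.

By Brouwer's theorem the map has a fixed point $A\in\mathcal K$, and this point satisfies $J_A\preceq\eta A$. Take $\Sigma=A^{-1}$. ∎

### A.4 Proof of Theorem 1

**Step 1: reduction to additive noise.** We average over translations, as in [25]. Let $U$ be uniform on a large cube, and put $Z'=\mathcal M(U)-U$. With $U'=U-v$, we have
$$Z'+v=\mathcal M(U'+v)-U'.$$
As the cube grows, $\mathrm{TV}(U,U')\to0$ uniformly over $v\in S$. Hence $\mathrm{TV}(Z',Z'+v)\le\tau+o(1)$.

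Replace $Z'$ by zero when it lies outside a large Euclidean ball. For a large enough cube and ball, we obtain a bounded vector $Z$ with
$$\mathrm{TV}(Z,Z+v)\le\tau_1:=\min\{2\tau,(1+\tau)/2\}\qquad(v\in S).$$
Moreover $\mathbb E\|Z\|\le\operatorname{mag}_Y(\mathcal M)$ for every norm.

**Step 2: making the distance small.** We use Mineka's decomposition [24]. Fix $v\in S$. Let $\nu$ be the minimum of the laws of $Z$ and $Z-v$. Its mass $w$ is at least $1-\tau_1$. The law of $Z$ dominates both $\nu$ and its translate by $v$, and hence their average. So, on an event of probability $w$, we can write $Z=V+bv$, where $b$ is a fair bit independent of $V$.

Let $Z^{(n)}$ be the sum of $n$ independent copies of $Z$. Let $K\sim\mathrm{Bin}(n,w)$ count the copies for which this event occurs, and condition on everything except the bits. The total variation distance between $\mathrm{Bin}(K,1/2)$ and its unit translate equals its largest atom, which is at most $(K+1)^{-1/2}$. Thus
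$$\mathrm{TV}(Z^{(n)},Z^{(n)}+v)\le\Big(\mathbb E\frac1{K+1}\Big)^{1/2}\le\big(n(1-\tau_1)\big)^{-1/2}.$$
Take $n=\lceil\tau_0^{-2}/(1-\tau_1)\rceil\le C/(1-\tau)$. The distance is then at most $\min\{\tau_0,2\tau\}$ for every $v\in S$.

**Step 3: the Gaussian mechanism.** Lemma 2, applied to $Z^{(n)}$, gives a matrix $\Sigma$ with $v^\top\Sigma^{-1}v\le C\tau^2$ on $S$. Its construction does not involve the norm of $Y$. By Corollary 2, every norm satisfies
$$\mathbb E\|\Sigma^{1/2}G\|\le C\,L(Y)\,\mathbb E\|Z^{(n)}\|\le\frac{C\,L(Y)}{1-\tau}\operatorname{mag}_Y(\mathcal M).$$
Multiply $\Sigma$ by an absolute constant so that $v^\top\Sigma^{-1}v\le\tau^2$ on $S$, and apply (1). ∎

## Appendix B. Omitted Proofs in Section 6

### B.1 Proof of Lemma 3

Let $U$ be a large absolute constant. Let $T\ge0$ be the least integer with $2^T\ge\log_2(2k)$. For $0\le j\le T$ put $u_j=U(1-2^{-j})$, and define
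$$g_j(z)=\big(\operatorname{sign}(z_i)(|z_i|-u_j)_+\big)_{i\le k},\qquad x_j=k^{-1/2}\|g_j\|_4^2,\qquad V=k\sum_{j=0}^T2^{-j}x_j.$$
Let $Z$ have density proportional to $e^{-V}$.

**Robustness.** The quantity $\|g_j(z)\|_4$ is the $\ell_4$ distance from $z$ to $[-u_j,u_j]^k$. We use the standard inequality
$$\|a+v\|_4^2+\|a-v\|_4^2\le2\|a\|_4^2+6\|v\|_4^2$$
with $a=g_j(z)$. It gives $V(z+v)+V(z-v)-2V(z)\le2H$, where $H=6k\|v\|_\infty^2$. Applying this to all multiples of $v$ shows that $t\mapsto V(z+tv)-Ht^2$ is concave. Comparing its values at $t=1-\alpha$, $0$ and $1$ gives
$$\alpha V(z)-(\alpha-1)V(z+v)\ge V(z-(\alpha-1)v)-H\alpha(\alpha-1).$$
Negating, exponentiating and integrating yields $D_\alpha(Z+v\|Z)\le\alpha H$.

**Magnitude.** Let $n_j$ count the coordinates with $|Z_i|>u_j$. Almost everywhere,
$$\operatorname{div}g_j=n_j,\qquad\langle\nabla x_j,g_j\rangle=2x_j,\qquad\langle\nabla x_l,g_j\rangle\ge0\ \text{ for all }l.$$
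For an integer $q\ge1$, integration by parts against the field $x_j^{q-1}g_j$ gives
$$2^{1-j}k\,\mathbb Ex_j^q\le\mathbb E\,(n_j+2q)x_j^{q-1}.$$
By Hölder's inequality, $\|x_j\|_{L^q}\le2^{j-1}(\|n_j\|_{L^q}+2q)/k$. We also have $n_0\le k$ and $n_{j+1}(U2^{-j-1})^4\le kx_j^2$.

Let $y_j$ be the $L^q$ norm of $x_j$ for $q=2^{T-j}$. The preceding bounds give
$$y_0\le3,\qquad y_{j+1}\le2^{5j+4}U^{-4}y_j^2+2^T/k.$$
The numbers $b_j=2^{5j+10}U^{-4}y_j$ therefore satisfy
$$b_{j+1}\le\tfrac12b_j^2+2^{6T+10}U^{-4}/k.$$
Since $2^{6T}\le C\sqrt k$, we can fix $U$ so that $b_0\le1/2$ and the last term is at most $\frac12k^{-1/2}$. By induction, $b_j\le\max\{2^{-2^j},k^{-1/2}\}$. Thus $b_T\le k^{-1/2}$, which gives $\mathbb E\|g_T(Z)\|_4^2\le U^4$. We conclude that
$$\mathbb E\|Z\|_\infty\le U+\mathbb E\|g_T(Z)\|_4\le U+U^2. \qquad ∎$$

### B.2 Proof of Theorem 3

We first note that every $k\times k$ matrix $\Lambda\succ0$ satisfies
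$$\mathbb E\|\Lambda^{1/2}G\|_\infty\ge c\sqrt{\frac{k\log2k}{\operatorname{tr}\Lambda^{-1}}}. \tag{4}$$
Indeed, scale so that the trace is 1. At least $k/2$ indices have $(\Lambda^{-1})_{ii}\le2/k$. Each of these coordinates has conditional variance at least $k/2$ given all the others. Together with the zero variable, they are pairwise at $L^2$ distance at least $\sqrt{k/2}$. Sudakov's minoration gives (4).

**Part 1.** Let $k=k(Y)$, and take $y_1,\dots,y_k$ as in (2). By the Hahn–Banach theorem there is a linear map $F:\mathbb R^d\to\mathbb R^k$ with $Fy_i=e_i$ and $\|Fx\|_\infty\le\|x\|$. For a small $\delta>0$, set
$$S=\Big\{\sum_ia_iy_i+w : \|a\|_\infty\le1,\ w\in\ker F,\ |w|\le\delta\Big\}.$$

Suppose that $v^\top\Sigma^{-1}v\le1$ on $S$, and put $\Lambda=F\Sigma F^\top$. Since $(Fv)^\top\Lambda^{-1}Fv\le v^\top\Sigma^{-1}v$, we have $a^\top\Lambda^{-1}a\le1$ for all sign vectors $a$. Averaging gives $\operatorname{tr}\Lambda^{-1}\le1$. By (4),
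$$\kappa(S,Y)\ge c\sqrt k\,L(Y).$$

Now take $Z$ from Lemma 3 and an independent standard Gaussian vector $G'$ in $\ker F$. Add the noise
$$\sqrt{12k/\epsilon}\,\sum_iZ_iy_i+\delta\epsilon^{-1/2}G'.$$
Rényi divergences add over independent components, and each component contributes at most $\epsilon/2$ to $D_{MR}$. If $\delta\,\mathbb E\|G'\|\le1$, the magnitude is at most $C\sqrt{k/\epsilon}$, as required.

**Part 2.** Choose coordinates in which the ellipsoid of least volume containing $S$ is the Euclidean unit ball. Let $Y=\ell_\infty^d$ in these coordinates. John's theorem gives $I=\sum c_iv_iv_i^\top$, with $v_i$ in the closure of $S$, $c_i>0$ and $\sum c_i=d$. Every matrix admissible in the definition of $\kappa$ thus has $\operatorname{tr}\Sigma^{-1}\le d$. By (4), $\kappa(S,Y)\ge c\sqrt{\log2d}$.

Let $Z$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Its density $f$ has Fisher information $\pi^2I$, so
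$$\mathrm{TV}(Z,Z+v)\le\tfrac12\|\partial_vf\|_{L^1}\le\tfrac\pi2|v|.$$
The noise $\frac\pi{2\tau}Z$ is therefore $(S,\mathrm{TV},\tau)$-robust, and its magnitude is at most $\pi/(2\tau)$. ∎

## Appendix C. Omitted Proofs in Section 7

**Proof of Corollary 4.** Outputs on neighboring datasets are within total variation distance $\tau=\sqrt{\epsilon/2}$. Let $U$ be uniform on $\{0,\dots,R\}^n$, and put $Z'=\mathcal A(U)-QU$. As in Step 1 of Appendix A.4,
$$\mathrm{TV}(Z',Z'+v)\le\tau+\frac1{R+1}\qquad(v\in S_Q).$$
The rest of that proof uses only this property of $Z'$. For large $R$ it gives a matrix $\Sigma$ with $v^\top\Sigma^{-1}v\le\tau^2$ on $S_Q$ and
$$\frac{\kappa(S_Q,Y)}\tau\le\mathbb E\|\Sigma^{1/2}G\|\le C\,L(Y)\sup_h\mathbb E\|\mathcal A(h)-Qh\|. \qquad ∎$$

**Proof of Corollary 5.** We use the Stein kernel construction of [26]. By the Poincaré inequality, the functional $\nabla\phi\mapsto\mathbb E\langle X,v\rangle\phi(X)$ has norm at most $\sqrt{C_P}|v|$ on gradients in $L^2$. The Riesz representation theorem gives a matrix field $K$ such that
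$$\mathbb E\langle X,v\rangle\phi(X)=\mathbb E\langle K(X)v,\nabla\phi(X)\rangle,\qquad\mathbb E|K(X)v|^2\le C_P|v|^2.$$
Linear test functions show that $\mathbb EK(X)=I$ and $C_P\ge1$.

Set $\sigma^2=\eta/2$ and $n=\lceil C_P/\sigma^2\rceil$. For independent copies $X_1,\dots,X_n$, put
$$Z=n^{-1/2}\sum_iX_i,\qquad\bar K=n^{-1}\sum_iK(X_i),\qquad W=Z+\sigma G.$$
Then $\mathbb E|(I-\bar K)v|^2\le\sigma^2|v|^2$. Write $v=\bar Kv+(I-\bar K)v$. Apply the Stein identity to the first part and Gaussian integration by parts to the second. For smooth compactly supported $\phi$, this gives
$$\mathbb E\,\partial_v\phi(W)=\mathbb E\Big[\phi(W)\big(\langle Z,v\rangle+\sigma^{-1}\langle(I-\bar K)v,G\rangle\big)\Big].$$

Up to sign, the directional score of $W$ is therefore the conditional expectation, given $W$, of the expression in parentheses. That expression has second moment at most $2|v|^2$. Hence $J(W)\preceq2I=\eta\sigma^{-2}I$. Corollary 2 now yields
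$$\sigma\,\mathbb E\|G\|\le C\,L(Y)\,\mathbb E\|Z\|\le C\sqrt n\,L(Y)\,\mathbb E\|X\|. \qquad ∎$$
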